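# The Cost of Robust Disturbance Containment in Near-Optimal Networked LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Matias showed that, under a local deadbeat condition, System Level Synthesis (SLS) can confine disturbances to a footprint of $O(\log(1/\varepsilon))$ hops while losing at most $\varepsilon$ per node relative to centralized linear quadratic regulation (LQR). Their guarantee concerns the nominal plant. We require containment for every disturbance sequence and for arbitrarily small errors in one diagonal entry of the state matrix per node. If the errors may drift, however slowly, the best cost over all causal controllers is the minimum of finitely many SLS problems and does not depend on the error size. The same holds for constant errors and linear controllers. In both cases, the smallest footprint on their thermal mesh jumps from $\Theta(\log(1/\varepsilon))$ to $\Theta(1/\varepsilon)$. Over regular plants with polynomial graph growth and a nodewise deadbeat gain, the worst case is $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$. For constant errors and arbitrary controllers, we prove the weaker mesh bound $\Omega(\varepsilon^{-1/2})$. For linear time invariant controllers on the mesh, we also determine the least leakage at intermediate distances, up to constant factors in the exponent.

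## 1 Introduction

A controller for a large network is often expected to keep an upset in one region from reaching distant regions. SLS expresses this requirement as a support constraint on the closed-loop responses [2–4]. The constraint costs performance, and a designer needs to know how large a containment region must be accepted for a given loss.

Zhou and Matias [1] answer this for a known plant. They prove that the centralized LQR responses decay exponentially in space and time, and they derive two local controllers from this decay. Direct truncation limits communication and memory. Exact localized SLS, under a local deadbeat assumption, also confines each disturbance. On networks of polynomial growth, both attain a loss $\varepsilon$ per node with radii and horizons of order $\log(1/\varepsilon)$. Propagation outside the prescribed support under model uncertainty is left there as further work.

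We ask: *how large must the footprint be if containment has to survive arbitrarily small model errors?* Our main error model is mild. Each node has one uncertain self-coupling, such as a heat loss coefficient. Such errors create no new links, and a controller that cancels all couplings contains disturbances in spite of them. The issue is therefore the cost of containment.

An error at a node turns any signal arriving there into a new disturbance. The region affected by a source must then also contain the effects of these secondary sources. This rules out containment regions that slide with the source, and it forces the controller to cut short couplings along fixed boundaries. The main difficulty is to show that nonlinear or time varying feedback cannot avoid these boundaries.

*Contributions.* First, we determine the optimal cost of robust containment exactly, for all causal controllers under drifting errors and for linear controllers under constant errors. It is attained by a linear time invariant (LTI) controller (Theorem 1).

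Second, in these two cases we obtain matching footprint bounds under a nodewise deadbeat assumption. The order is $1/\varepsilon$ on meshes whose optimal closed loop couples the uncertain coordinates, and $\varepsilon^{-1}\log(1/\varepsilon)$ in the worst case over networks of polynomial growth (Theorems 2 and 3, Proposition 1). Communication radius and memory can remain logarithmic. For constant errors and arbitrary controllers, our mesh lower bound is of order $\varepsilon^{-1/2}$, and we do not know whether it is tight.

Third, we allow leakage and find its best exponent, up to constants, for LTI controllers on meshes whose optimal coupling decays no faster than exponentially (Theorem 4). All hypotheses are verified for the thermal mesh of [1] (Corollary 1).

*Related work.* The upper bounds in [1] extend the gain decay results of Shin et al. [5]. Robust SLS bounds stability and performance under model mismatch [6,7]. There, locality is imposed on the designed response, while the achieved response may be dense. Matni and Sarma [7] identify the interaction of locality with structured uncertainty as an open direction.

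Geometric control gives solvability conditions for disturbance decoupling that is insensitive to parameters [8,9]. Lebon and Altafini [10] relate decoupling over networks to invariant node sets and cuts. The sufficiency half of Theorem 1 is an invariance argument of this kind. Optimal control is also well understood when a nested information structure is prescribed [11,12]. In our problem the controller has full information, and we derive the structure from robustness. To our knowledge, the dependence of a robust footprint on the LQR loss has not been bounded before.

We borrow ball growing [13] and the use of high girth graphs as obstructions to partitions [14,15]. Lemma 2 uses single-site fractional moment averaging, as in Aizenman and Molchanov [16], to obtain a lower bound.

*Notation.* The graph $\mathcal G$ has node set $\mathcal V$, size $N$, and distance $d$. A block matrix has radius $r$ if its $(i,j)$ block vanishes for $d(i,j)>r$. A mesh is $\{1,\dots,n\}^D$ with nearest neighbor edges, and $|v|$ is the $\ell_1$ norm on $\mathbb Z^D$. Positive constants $c,C$ may change between occurrences. They depend only on the data in the assumptions, and never on $N$.

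## 2 Networked LQR with model errors

### 2.1 Nominal plant and system responses

We keep the regularity conditions of [1, Assumptions 1 and 2] throughout.

**Assumption 1 (Locality and regularity).** There are constants $L>1$, $\gamma,\alpha\in(0,1)$, and $r_0$, independent of $N$, with the following properties. The local dimensions are uniformly bounded. The matrices $A,B,Q,R$ have radius $r_0$ and norm at most $L$, with $Q\succeq0$ and $R\succeq\gamma I$. Some gains $K_s,L_s$ of norm at most $L$ satisfy
$$\|(A-BK_s)^t\|\le L\alpha^t,\qquad \|(A-L_sQ^{1/2})^t\|\le L\alpha^t,\qquad t\ge0 .$$

Write $y=\operatorname{col}(x,u)$ and $W=\operatorname{diag}(Q^{1/2},R^{1/2})$. A *response* is a stable rational matrix $\Phi=\operatorname{col}(\Phi_x,\Phi_u)=\sum_{t\ge1}\Phi[t]z^{-t}$ with
$$\Phi_x[1]=I,\qquad \Phi_x[t+1]=A\Phi_x[t]+B\Phi_u[t].\tag{1}$$
Its cost per node is $J_N(\Phi)=\frac1{2N}\sum_t\|W\Phi[t]\|_F^2$. The centralized feedback $u=-K^\star x$ gives the optimal response $\Phi^\star$ and cost $J_N^\star$.

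We use two results from [1]. Its Theorem 1 implies that, for some $\rho\in(0,1)$ independent of $N$,
$$\|\Phi^\star[t]_{ij}\|\le C\rho^{\,t+d(i,j)},\tag{2}$$
where the subscript $ij$ selects both the state and input blocks. Its Lemma 7 states that every response satisfies
$$J_N(\Phi)-J_N^\star=\frac1{2N}\sum_t\|W(\Phi[t]-\Phi^\star[t])\|_F^2 .\tag{3}$$

### 2.2 Robust containment

The true plant starts at $x(0)=0$ and obeys
$$x(t+1)=(A+\Delta(t))x(t)+Bu(t)+w(t),\qquad \Delta(t)=\sum_{k\in\mathcal K}\delta_k(t)\,p_kq_k^{\mathsf T}.\tag{4}$$
Here $\mathcal K$ is finite, and the known vectors satisfy $q_k^{\mathsf T}p_k\ne0$. An error is *admissible* if $|\delta_k(t)|\le\mu$ and $|\delta_k(t+1)-\delta_k(t)|\le\nu$ for all $k,t$, where $\mu>0$ and $\nu\ge0$. The errors are *on-site* if $\mathcal K=\mathcal V$ and $p_k=q_k=e_k$, the unit vector of one chosen state coordinate at node $k$.

A *controller* $\pi$ is any sequence of Borel maps $u(t)=\pi_t(x(0),\dots,x(t))$. It may be centralized, nonlinear, or adaptive. It is *linear* if each $\pi_t$ is linear. Every controller can compute the apparent disturbance
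$$\omega(t):=x(t+1)-Ax(t)-Bu(t)=w(t)+\Delta(t)x(t).\tag{5}$$
The LTI controller of a response $\Phi$ is $u=\Phi_u\omega$, and it produces $y=\Phi\omega$.

**Definition 1 (Robust footprint).** A controller has robust footprint $r\in\mathbb Z_{\ge0}$ if the following holds for every admissible error and every node $j$. Any two disturbance sequences that differ only at node $j$ produce the same states and inputs at all nodes $i$ with $d(i,j)>r$.

For an LTI controller without model errors, this is the spatial containment of [1]. We evaluate performance on the nominal plant, with independent standard Gaussian vectors $w(t)$:
$$J(\pi)=\limsup_{H\to\infty}\frac1{2NH}\sum_{t<H}\mathbb E\|Wy(t)\|^2 .\tag{6}$$
For the controller of a response, $J(\pi)=J_N(\Phi)$. Lower bounds on (6) also apply to the worst case cost over errors.

Let $J_r^{\rm D}$, $J_r^{\rm L}$, and $J_r^{\rm C}$ be the infimum of $J(\pi)$ over controllers with robust footprint $r$ in three cases:

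- **(D)** drifting errors, $\nu>0$, and all controllers;
- **(L)** constant errors, $\nu=0$, and linear controllers, possibly time varying;
- **(C)** constant errors and all controllers.

## 3 Optimal cost under robust containment

For a node $j$ and a set $S\subseteq\mathcal K$, define
$$\mathcal I_j(S)=\{\text{state vectors supported at }j\}+\operatorname{span}\{p_k:k\in S\},$$
$$\mathcal Y_j(S)=\{y:\ y_i=0\text{ if }d(i,j)>r,\ \ q_k^{\mathsf T}x=0\text{ if }k\notin S\}.$$
The set $S$ lists the parameters that a disturbance at $j$ is allowed to excite. A family $\mathbf S=(S_j)_{j\in\mathcal V}$ defines the linear constraint
$$\Phi[t]\,\mathcal I_j(S_j)\subseteq\mathcal Y_j(S_j)\qquad\text{for all }j\in\mathcal V,\ t\ge1 .\tag{7}$$
For on-site errors, (7) is a sparsity pattern.

**Theorem 1 (Exact cost of robust containment).** *Under Assumption 1, for every $r$ and every $\mu>0$,*
$$J_r^{\rm D}=J_r^{\rm L}=\min_{\mathbf S}\ \min\{J_N(\Phi):\Phi\text{ is a response satisfying (7)}\},\tag{8}$$
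*where an empty minimum is $+\infty$. A finite value is attained by an LTI controller that has robust footprint $r$ for errors of any size and speed.*

Appendix A.2 contains the proof. The right side of (8) involves neither $\mu$ nor $\nu$. Improving the model therefore does not lower the cost of exact containment until the error is removed altogether.

The theorem also explains our focus on on-site errors. Suppose instead that every conductance of a connected diffusive network is uncertain, so that $p_k=q_k=e_i-e_{i'}$ for each edge $k=\{i,i'\}$. Since $\Phi_x[1]=I$, constraint (7) puts the edges at $j$ into $S_j$, then the edges adjacent to those, and eventually all edges. Thus (8) is infinite whenever $r$ is less than the diameter. From now on, errors are on-site.

## 4 From the optimal cost to footprint requirements

### 4.1 Lower bounds on meshes

Let $F_{ij}=e_i^{\mathsf T}\Phi_x[2]e_j$ be the one-step closed-loop coupling between uncertain coordinates, and let $F^\star_{ij}=e_i^{\mathsf T}(A-BK^\star)e_j$. Since $\Phi_x[2]=A+B\Phi_u[1]$, identity (3) gives
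$$J_N(\Phi)-J_N^\star\ge\frac{c_0}{N}\sum_{i,j}|F_{ij}-F^\star_{ij}|^2,\qquad c_0:=\frac{\gamma}{2L^2}.\tag{9}$$
Containment is free for a decoupled optimum, so a lower bound needs some coupling.

**Assumption 2 (Coupled optimum on meshes).** The graphs are meshes of fixed dimension with $n\to\infty$. There is an even function $f:\mathbb Z^D\to\mathbb R$ such that, for each $v$,
$$\frac1N\sum_{j:\,j+v\in\mathcal V}|F^\star_{j+v,j}-f(v)|^2\to0 .$$
Moreover, $f(v)\neq0$ for some $v\ne0$.

**Theorem 2 (Polynomial loss at every footprint).** *Under Assumptions 1 and 2, let $v\ne0$. For every $r\ge0$ and $\mu>0$,*
$$\liminf_{n\to\infty}\,(J_r^{\rm D}-J_N^\star)=\liminf_{n\to\infty}\,(J_r^{\rm L}-J_N^\star)\ge\frac{c_0f(v)^2}{r+1},\tag{10}$$
$$\liminf_{n\to\infty}\,(J_r^{\rm C}-J_N^\star)\ge\frac{c_0f(v)^2}{2(r+1)^2}.\tag{11}$$

See Appendix A.3. The exponential decay of the loss in [1, Theorem 4] thus has no robust counterpart, even with unlimited communication, memory, and computation.

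### 4.2 Localized controllers that attain the bounds

**Assumption 3 (Polynomial growth and nodewise deadbeat gain).** Every ball of radius $s$ has at most $C_{\rm gr}(1+s)^D$ nodes. There is a gain $K_d$ of radius $r_K$ such that $A_d=A-BK_d$ is block diagonal and $A_d^{n_d}=0$. The numbers $C_{\rm gr},D,r_K,n_d$ and a bound on $\|K_d\|$ are independent of $N$.

This is the deadbeat certificate of [1] with closed-loop radius zero, which is the form satisfied by the example there.

**Theorem 3 (Robust containment with logarithmic filters).** *Under Assumptions 1 and 3, there is $\mu_0>0$, independent of $N$, such that for every $\varepsilon\in(0,1/2)$ some response $\Phi$ has the following properties.*

1. *Its radius and horizon are at most $C\log(1/\varepsilon)$, and $J_N(\Phi)-J_N^\star\le\varepsilon$.*
2. *Its controller has robust footprint at most $C\varepsilon^{-1}\log(1/\varepsilon)$ for arbitrary block diagonal $\Delta(t)$. On meshes the bound is $C/\varepsilon$.*
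3. *The closed loop is $\ell_2$ stable whenever $\sup_t\|\Delta(t)\|\le\mu_0$.*

The construction in Appendix A.4 partitions the network and shortens the optimal responses near the cluster boundaries. The communication and storage orders of [1, Corollary 1] are preserved, and only the containment region grows. On meshes, the result matches (10). In general, the extra logarithm cannot be removed.

**Proposition 1 (The logarithmic factor is necessary).** *There is a family of scalar plants satisfying Assumptions 1 and 3 with $D=2$ and the following property. For every sufficiently small $\varepsilon$, some member has $J_r^{\rm D}-J_N^\star=J_r^{\rm L}-J_N^\star>\varepsilon$ for all $r\le c\,\varepsilon^{-1}\log(1/\varepsilon)$.*

## 5 Leakage of near-optimal controllers

A small effect outside the footprint may be acceptable. Under a constant error $\delta$, the controller of $\Phi$ achieves $\Phi^\delta=\Phi(I-\Delta\Phi_x)^{-1}$. Define the least leakage at loss $\varepsilon$ by
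$$\Lambda(\varepsilon,\mu,r)=\inf_{J_N(\Phi)-J_N^\star\le\varepsilon}\ \ \sup_{\|\delta\|_\infty\le\mu}\ \ \max_{d(i,j)>r}\|\Phi^\delta_{ij}\|_{\mathcal H_2}.$$
The infimum runs over responses for which every such $\Phi^\delta$ is stable.

**Assumption 4 (Exponential range of the optimum).** There is $\lambda\ge1$ such that, for every integer $\ell\ge1$, some $v$ satisfies $\ell\le|v|\le\lambda\ell$ and $|f(v)|\ge e^{-\lambda\ell}$.

**Theorem 4 (Optimal leakage exponent).** *Under Assumptions 1–4, there are $c,C,\varepsilon_0,\mu_1>0$ such that the following holds. If $0<\varepsilon\le\varepsilon_0$, $0<\mu\le\mu_1$, and $C\log(1/\varepsilon)\le r\le c/\varepsilon$, then on all sufficiently large meshes*
$$c\,r\left(1+\frac{\log(1/\mu)}{\log(1/\varepsilon)}\right)\le\log\frac1{\Lambda(\varepsilon,\mu,r)}\le C\,r\left(1+\frac{\log(1/\mu)}{\log(1/\varepsilon)}\right).\tag{12}$$
*If $r\ge C/\varepsilon$, then $\Lambda(\varepsilon,\mu,r)=0$.*

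The proof in Appendix A.5 shows that an exactly localized response of logarithmic radius attains the order in (12). In this sense, designs of the type proposed in [1] are as robust as any LTI design up to distances of order $1/\varepsilon$. However, centralized LQR already has leakage at most $Ce^{-cr}$. Within this range, localization improves that exponent by more than a constant factor only when $\log(1/\mu)$ is much larger than $\log(1/\varepsilon)$.

## 6 Thermal mesh example

Consider the building model of [1] on the $n\times n$ mesh:
$$U(t+1)=U(t)+hT(t),\qquad T(t+1)=(I-hL_{\mathcal G})T(t)+h\eta\,u(t).$$
The stage cost at node $i$ is $\eta^2U_i^2+u_i^2$, and $L_{\mathcal G}$ is the Laplacian with common edge weight $k_0$. The constants $h,\eta,k_0>0$ are arbitrary. We let $e_i$ select the temperature $T_i$, so that $\delta_i$ is an error in the heat exchange of zone $i$ with its surroundings. Let $r(\varepsilon)$ be the smallest footprint for which the infimal loss is at most $\varepsilon$ for every $n$.

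**Corollary 1 (Footprint of the thermal mesh).** *This family satisfies Assumptions 1–4. As $\varepsilon\to0$, with constants independent of $\mu$ and $\nu$:*

| Errors | Controllers | $r(\varepsilon)$ |
|---|---|---|
| none | all | $\Theta(\log(1/\varepsilon))$ |
| drifting | all | $\Theta(1/\varepsilon)$ |
| constant | linear | $\Theta(1/\varepsilon)$ |
| constant | all | $\Omega(\varepsilon^{-1/2})$ and $O(1/\varepsilon)$ |

The verification in Appendix A.6 is analytic. The first row shows that the footprint bound of [1] has the best possible order for the nominal plant. The other rows show that this order depends on exact knowledge of the model.

## 7 Conclusion

Response decay makes the information needed for near-optimal control logarithmic in the inverse tolerance. It gives a logarithmic containment region only for the nominal plant. Under on-site errors, exact containment requires boundaries whose cost is polynomial in the inverse footprint, and (12) describes what LTI designs can achieve at shorter distances.

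Three questions remain. The gap between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$ in case (C) is open. Theorem 4 does not cover nonlinear controllers. Finally, (8) decides feasibility without Assumption 3, but we have no efficient method for the minimization over $\mathbf S$.

## Appendix A. Auxiliary facts and proofs

### A.1 Equivalent disturbance records

Sections A.1 and A.2 use the general errors (4). Fix a controller with robust footprint $r$ and a node $j$.

A *record* of length $t$ is a sequence $\omega=(\omega(0),\dots,\omega(t-1))$. Let $y_\omega(s)$, $s\le t$, be the nominal closed-loop trajectory driven by $\omega$. Under an error $\Delta$, the same trajectory is produced by the disturbance $w(s)=\omega(s)-\Delta(s)x_\omega(s)$.

Call two records of length $t$ *adjacent* if some admissible error gives
$$\omega'(s)-\omega(s)-\Delta(s)\big(x_{\omega'}(s)-x_\omega(s)\big)\in\mathcal I_j(\emptyset),\qquad s<t.\tag{13}$$
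Let $\approx$ be the transitive closure of this symmetric, reflexive relation. Different links of a chain may use different errors. Equivalent records have equivalent prefixes. By Definition 1, their trajectories agree at distance greater than $r$ from $j$. Set
$$S_j(\omega)=\{k:\ q_k^{\mathsf T}x_{\omega'}(t)\ne q_k^{\mathsf T}x_\omega(t)\text{ for some }\omega'\approx\omega\}.$$
This set is constant on equivalence classes. The condition $k\in S_j(\omega)$ defines a countable union of projections of Borel sets, so it is Lebesgue measurable.

Write $(\omega,a)$ for the record extended by $a$. If (13) holds, then
$$(\omega,a)\approx\big(\omega',\,a+\Delta(t)(x_{\omega'}(t)-x_\omega(t))\big)\qquad\text{for all }a.\tag{14}$$
Applying this along a chain shows that, for any $\omega'\approx\omega$, there is $b\in\operatorname{span}\{p_k:k\in S_j(\omega)\}$ with
$$(\omega,a)\approx(\omega',a+b)\qquad\text{for all }a.\tag{15}$$

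**Lemma 1 (Excited parameters become sources).** *In cases (D) and (L), let $\omega\approx\omega'$ have length $t$, and put $S=S_j(\omega)$. Then:*

*(a) $y_{\omega'}(t)-y_\omega(t)\in\mathcal Y_j(S)$.*

*(b) $(\omega,a)\approx(\omega',a')$ whenever $a'-a\in\mathcal I_j(S)$.*

*(c) $S\subseteq S_j(\omega,a)$ for every $a$.*

*Proof.* Part (a) follows from the definitions. For (b), let
$$\Gamma=\{g:(\omega,a)\approx(\omega,a+g)\text{ for all }a\}.$$
This is an additive group containing $\mathcal I_j(\emptyset)$. By (15), it is the same for all records in the class, and (b) follows once $\mathbb Rp_k\subseteq\Gamma$ for every $k\in S$.

*Case (D).* The class contains adjacent records $\omega^1,\omega^2$ with
$$\beta:=q_k^{\mathsf T}\big(x_{\omega^2}(t)-x_{\omega^1}(t)\big)\ne0 .$$
Condition (13) involves the error only before time $t$. Keep those values, and hold every other parameter constant afterwards. From time $t$ on, $\delta_k$ may take any constant value $\sigma$ in $[-\mu,\mu]\cap[\delta_k(t-1)-\nu,\delta_k(t-1)+\nu]$, an interval of positive length. Using (14) with two values $\sigma,\sigma'$ gives $(\sigma-\sigma')\beta p_k\in\Gamma$. A group containing an interval of multiples of $p_k$ contains all of them.

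*Case (L).* For each constant error, the records produced by disturbances supported at $j$ form a linear subspace. The class of zero is the sum of these subspaces, and the other classes are its translates. Since $k\in S$, some error and some disturbance supported at $j$ give $q_k^{\mathsf T}x(t)\ne0$.

Keep that disturbance and the other parameters fixed, and regard the trajectory as a polynomial in $\sigma=\delta_k$. Let $\tau\le t$ be the first time at which $\beta=q_k^{\mathsf T}x(\tau)$ is not the zero polynomial. Then $x(0),\dots,x(\tau)$ do not depend on $\sigma$. By induction, $x(s)$ has leading term $\sigma^{s-\tau}\beta(q_k^{\mathsf T}p_k)^{s-\tau-1}p_k$ for $s>\tau$.

The record of length $t+1$ lies in the class of zero for all $|\sigma|\le\mu$, so each of its polynomial coefficients does too. By (5), the coefficient of $\sigma^{t+1-\tau}$ is a nonzero multiple of $(0,\dots,0,p_k)$. Hence $\mathbb Rp_k\subseteq\Gamma$.

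For (c), the equivalent records $(\omega,a)$ and $(\omega,a+p_k)$ have final states that differ by $p_k$, and $q_k^{\mathsf T}p_k\neq0$. ∎

### A.2 Proof of Theorem 1

*Sufficiency.* Let $\Phi$ satisfy (7). By linearity, consider $w$ supported at $j$. If $\omega(s)\in\mathcal I_j(S_j)$ for $s<t$, then $y(t)\in\mathcal Y_j(S_j)$. Equation (5) then gives $\omega(t)\in\mathcal I_j(S_j)$ for any value of the error. Induction proves containment.

For necessity, take a controller with robust footprint $r$ and $J(\pi)<\infty$. We extract a response satisfying (7) whose cost is no larger.

Write the nominal dynamics as $x^+=(A-L_sQ^{1/2})x+L_sQ^{1/2}x+Bu+w$. Assumption 1 and Young's inequality give
$$\sum_{t<H}\|y(t)\|^2\le C\Big(\|x(0)\|^2+\sum_{t<H}\big(\|Wy(t)\|^2+\|w(t)\|^2\big)\Big).\tag{16}$$
In the nominal Gaussian experiment, the time averages of $\mathbb E\|y(t)\|^2$ are therefore bounded.

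*Averaged responses.* Let $\mathbf S(t)=(S_j(t))_j$, where $S_j(t)$ is the set from A.1 for the record $w_{<t}=(w(0),\dots,w(t-1))$. For each possible value $\mathbf S$ and each $s\ge1$, define
$$P_t^{\mathbf S}=\mathbb P(\mathbf S(t)=\mathbf S),\qquad G_t^{\mathbf S}[s]=\mathbb E\big[\mathbf 1_{\{\mathbf S(t)=\mathbf S\}}\,y(t+s)\,w(t)^{\mathsf T}\big].$$
By independence of the disturbances, $G_t^{\mathbf S}$ satisfies (1) with $I$ replaced by $P_t^{\mathbf S}I$.

Let $\bar P^{\mathbf S}$ and $\bar G^{\mathbf S}[s]$ be the averages over $t<H$. They are bounded in $H$, so they all converge along one subsequence. Denote the limit of $\bar P^{\mathbf S}$ by $P^{\mathbf S}$; these limits sum to one. When $P^{\mathbf S}>0$, put $\Phi^{\mathbf S}[s]=\lim\bar G^{\mathbf S}[s]/P^{\mathbf S}$. This sequence satisfies (1).

*Cost.* The coordinates of $\mathbf 1_{\{\mathbf S(t)=\mathbf S\}}w(t)$, over all $t$ and $\mathbf S$, are orthogonal random variables with second moments $P_t^{\mathbf S}$. Bessel's inequality followed by Cauchy–Schwarz gives, for each $m$,
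$$\frac1H\sum_{t<H+m}\mathbb E\|Wy(t)\|^2\ \ge\ \sum_{\mathbf S}\sum_{s=1}^m\frac1H\sum_{t<H}\frac{\|WG_t^{\mathbf S}[s]\|_F^2}{P_t^{\mathbf S}}\ \ge\ \sum_{\mathbf S}\sum_{s=1}^m\frac{\|W\bar G^{\mathbf S}[s]\|_F^2}{\bar P^{\mathbf S}},$$
with $0/0=0$. Letting $H\to\infty$ and then $m\to\infty$ yields $J(\pi)\ge\sum_{\mathbf S}P^{\mathbf S}J_N(\Phi^{\mathbf S})$. Thus some $\Phi^{\mathbf S}$ has cost at most $J(\pi)$. It is square summable by (16).

*Support.* Fix $j$, $s$, a vector $g\in\mathcal I_j(S_j)$, and a vector $o\perp\mathcal Y_j(S_j)$. On the event $\mathbf S(t)=\mathbf S$, moving $w(t)$ along $g$ produces equivalent records at all later lengths, by Lemma 1(b). By Lemma 1(a), the variable
$$\mathbf 1_{\{\mathbf S(t)=\mathbf S,\ S_j(t+s)=S_j\}}\ o^{\mathsf T}y(t+s)$$
is unchanged by this move. It is therefore independent of the centered variable $g^{\mathsf T}w(t)$.

Only the event $E_t=\{S_j(t+s)\ne S_j(t)\}$ can then contribute to $o^{\mathsf T}G_t^{\mathbf S}[s]g$. By Lemma 1(c), $S_j(t)$ changes at most $|\mathcal K|$ times, so $\sum_t\mathbb P(E_t)\le s|\mathcal K|$. Hölder's inequality gives
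$$|o^{\mathsf T}\bar G^{\mathbf S}[s]g|\le\Big(\frac1H\sum_{t<H}\mathbb E|o^{\mathsf T}y(t+s)|^2\Big)^{1/2}\,3^{1/4}\|g\|\,\Big(\frac{s|\mathcal K|}H\Big)^{1/4}\to0 .$$
Hence $\Phi^{\mathbf S}$ satisfies (7).

*Rationality.* Consider square summable sequences satisfying (7) and the recursion in (1), with an arbitrary initial matrix $\Phi_x[1]=X$. Those with $X=0$ form a closed subspace on which the cost is coercive, by (16). Each attainable $X$ therefore has a unique minimizer, which is linear in $X$.

The tail of a minimizer is again a minimizer. Thus $\Phi_x[t+1]$ and $\Phi_u[t]$ are fixed linear functions of $\Phi_x[t]$ on the finite dimensional space of attainable matrices. All orbits are square summable, so this recursion is stable. The minimizer for $X=I$ is a response with cost at most $J(\pi)$. ∎

### A.3 Proofs of the lower bounds

We first record a consequence of (7):

> **Path property.** If $i_0=j,i_1,\dots,i_m$ are nodes with $d(i_m,j)>r$, then $F_{i_si_{s-1}}=0$ for some $s$.

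Indeed, suppose $e_{i_{s-1}}\in\mathcal I_j(S_j)$ and $F_{i_si_{s-1}}\neq0$. Then (7) at $t=2$ gives $i_s\in S_j$ and $d(i_s,j)\le r$. The property follows by induction.

*Proof of (10).* Put $m=r+1$. There are $N'=(1-o(1))N$ paths $j,j+v,\dots,j+mv$ inside the mesh, and each arc $(k,k+v)$ lies on at most $m$ of them. For a response satisfying (7), let $\beta_k$ be the indicator of $F_{k+v,k}=0$. The path property gives $\sum_k\beta_k\ge N'/m$. By (9), the loss is at least
$$\frac{c_0}N\sum_k\beta_k|F^\star_{k+v,k}|^2=c_0f(v)^2\,\frac1N\sum_k\beta_k+o(1).\tag{17}$$
By Assumption 2 and Cauchy–Schwarz, the error term is uniform over weights $\beta_k\in[0,1]$. Theorem 1 completes the proof. ∎

*Proof of (11).* Take a controller with robust footprint $r$ and finite cost, and fix a nominal disturbance sequence $w$. Say that $(k,t)$ is *blocked* if
$$e_{k+v}^{\mathsf T}\big(Ax(t+1)+Bu(t+1)\big)$$
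stays constant when $w(t)$ moves along $e_k$. This event is measurable, as in A.1, and does not depend on $e_k^{\mathsf T}w(t)$.

*Finding blocked pairs.* Fix one of the $N'$ paths, with first node $j$, and a time $t_0$. Repeat the definitions of A.1 using only records that agree with $w$ before $t_0$. Let $\tau_k$ be the first $t$ with $k\in S_j(w_{<t})$, or infinity if there is none. Then $\tau_k>t_0$ for all $k$, $\tau_j=t_0+1$, and $\tau_{j+mv}=\infty$.

Suppose $t=\tau_k<\infty$. The class of $w_{<t}$ contains adjacent records whose $e_k$ coordinates of the state differ at time $t$. By minimality, these coordinates agree at all earlier times. Hence $\delta_k$ does not appear in (13), and its constant value can be chosen freely. The argument for case (D) now gives
$$(w_{<t},\,w(t)+\sigma e_k)\approx w_{<t+1}\qquad\text{for all }\sigma\in\mathbb R .$$
By (15), $w_{<t+2}\approx(w_{<t},\,w(t)+\sigma e_k,\,w(t+1)+b)$ for some $b\in\operatorname{span}\{e_l:\tau_l\le t+1\}$. If $\tau_{k+v}>t+2$, then $e_{k+v}^{\mathsf T}b=0$, and the two records give the same value of $e_{k+v}^{\mathsf T}x(t+2)$. So $(k,t)$ is blocked.

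Take the first node $k$ on the path with $\tau_{k+v}>\tau_k+2$. It satisfies $t_0<\tau_k<t_0+2m$. Using $t_0=0,2m,4m,\dots$ and all paths, we find at least $\lfloor H/(2m)\rfloor N'/m$ blocked pairs with $t<H$.

*Cost of blocked pairs.* Let $P^\star$ be the Riccati matrix, so that $J_N^\star=\operatorname{tr}P^\star/(2N)$. Completing squares gives
$$\sum_{t<H}\mathbb E\|Wy(t)\|^2+\mathbb E\,x(H)^{\mathsf T}P^\star x(H)\ge H\operatorname{tr}P^\star+\gamma\sum_{t<H}\mathbb E\|u(t)+K^\star x(t)\|^2 .$$
By (16), the terminal term is bounded along a subsequence. With $\xi=B(u+K^\star x)$, we obtain
$$J(\pi)-J_N^\star\ge\liminf_{H\to\infty}\frac{c_0}{NH}\sum_{t<H}\mathbb E\|\xi(t)\|^2 .$$
When $(k,t)$ is blocked, $e_{k+v}^{\mathsf T}\xi(t+1)$ is an affine function of $e_k^{\mathsf T}w(t)$ with slope $-F^\star_{k+v,k}$. Therefore
$$\mathbb E|e_{k+v}^{\mathsf T}\xi(t+1)|^2\ge|F^\star_{k+v,k}|^2\ \mathbb P\big((k,t)\text{ is blocked}\big).$$
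Along a further subsequence, the time averages of these probabilities converge to weights $\beta_k$ with $\sum_k\beta_k\ge N'/(2m^2)$. Now apply (17). ∎

*Proof of Proposition 1.* For each $g\ge4$, there is a cubic graph $\mathcal G_0$ of girth at least $g$ with $n\le2^{g+1}$ vertices [14]. Replace each edge by a path of $\ell=2^{g+1}$ edges. Then $N\le3n\ell/2\le2\ell^2$. Balls of radius $s<\ell$ have at most $6(1+s)$ nodes, so the growth bound holds with $D=2$.

Let $B=Q=R=I$, and let $A$ be one sixth of the adjacency matrix. Assumptions 1 and 3 hold with $K_s=L_s=K_d=A$. We have $\|A\|\le1/2$ and $I\preceq P^\star\preceq\frac54I$. Hence $F^\star=(I+P^\star)^{-1}A$ is within $1/32$ of $A/2$ in norm, and $F^\star_{ij}>1/20$ on every edge.

Put $r=\ell\lfloor(g-2)/2\rfloor$. Balls of radius $\lfloor(g-2)/2\rfloor$ in $\mathcal G_0$ induce trees, so each cycle through a branch node $j$ reaches distance greater than $r$ from $j$. By the path property, each cycle contains an arc with $F_{ii'}=0$.

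The edges of $\mathcal G_0$ containing no such arc therefore form a forest. At least $n/2$ of its $3n/2$ edges contain one. By (9) and Theorem 1, the loss is at least $c_0/(1200\,\ell)$. Choose the largest $g$ for which this exceeds $\varepsilon$. Then $r\ge c\,\varepsilon^{-1}\log(1/\varepsilon)$, and smaller footprints have at least the same loss. ∎

### A.4 Proof of Theorem 3

For any stable, strictly proper $V$, the formulas
$$\Phi_x=(zI-A_d)^{-1}(I+BV),\qquad\Phi_u=V-K_d\Phi_x\tag{18}$$
define a response. The choice $V^\star=\Phi_u^\star+K_d\Phi_x^\star$ gives $\Phi^\star$, and $V^\star$ satisfies a bound of the form (2). The factor $(zI-A_d)^{-1}$ is block diagonal and has at most $n_d$ taps, all uniformly bounded.

*Truncation.* Take a partition of $\mathcal V$ into clusters that cuts $M$ edges. Let $b_j$ be the distance from $j$ to the complement of its cluster, with $b_j=\infty$ if that complement is empty. Obtain $V$ by retaining $V^\star[t]_{ij}$ only when
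$$t\le\ell,\qquad d(i,j)\le\ell,\qquad d(i,j)+r_0<b_j .$$
The response (18) has radius and horizon at most $\ell+C$. It satisfies (2) with a constant independent of $\ell$ and of the partition.

The discarded blocks in column $j$ have total squared norm at most $C(\rho^\ell+\rho^{b_j})$. A nearest node outside the cluster of $j$ is an endpoint of a cut edge, so polynomial growth gives $\sum_j\rho^{b_j}\le CM$. By (3) and (18),
$$J_N(\Phi)-J_N^\star\le C(\rho^\ell+M/N).\tag{19}$$

*Containment and stability.* The matrices $V$, $BV$, and $\Phi_x$ have no blocks between different clusters. If $w$ is supported in one cluster and $\Delta(t)$ is block diagonal, then $\omega=w+\Delta\Phi_x\omega$ stays in that cluster. So does $x$, and $u$ stays within $r_K$ hops of it. The robust footprint is thus at most $r_K$ plus the largest cluster diameter, measured in $\mathcal G$.

The decay bound controls the block row and column sums of $\Phi$, so $\|\Phi\|_{\mathcal H_\infty}\le C$. The small gain theorem gives stability for a uniform $\mu_0$.

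*Partition.* Take $\ell=\lceil C\log(1/\varepsilon)\rceil$ and $\beta=c\varepsilon$. On a mesh, cubes of side $\lceil1/\beta\rceil$ cut at most $D\beta N$ edges.

In general, let $\mathcal U$ be the set of unassigned nodes, and choose $j\in\mathcal U$. Let $\mathcal B_s$ be the set of nodes of $\mathcal U$ within distance $s$ of $j$. Remove $\mathcal B_s$ as a cluster for the first $s$ with $|\mathcal B_{s+1}|\le(1+\beta)|\mathcal B_s|$, and repeat. Since $(1+\beta)^s\le C_{\rm gr}(1+s)^D$, we have $s\le C\beta^{-1}\log(2/\beta)$. Degrees are bounded, so each removal cuts at most $C\beta|\mathcal B_s|$ new edges, and $M\le C\beta N$.

In both cases, suitable constants make (19) at most $\varepsilon$. ∎

### A.5 Proof of Theorem 4

Let $M^\delta_{ij}(z)=e_i^{\mathsf T}\Phi_x^\delta(z)e_j$. The next lemma shows that contributions from other routes cannot cancel the leakage along a given route for typical errors.

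**Lemma 2 (Leakage along a walk).** *Suppose $\Phi^\delta$ is stable for all $\|\delta\|_\infty\le\mu$, and let $\delta$ be uniform on this cube. If $i_s\neq i_{s-1}$ and $F_{i_si_{s-1}}\ne0$ for $s=1,\dots,m$, then*
$$\mathbb E\log\|M^\delta_{i_mi_0}\|_{\mathcal H_2}\ge(m-1)\log\frac\mu{16}+\sum_{s=1}^m\log|F_{i_si_{s-1}}| .$$

*Proof.* Let $z$ be independent and uniform on the unit circle, and set $\mathfrak m(i,j)=\mathbb E\log|M_{ij}^\delta(z)|$. This is finite unless the rational function $M_{ij}^\delta(z)$ vanishes identically.

For $i\ne j$ and every $\delta$, we have $M_{ij}^\delta=F_{ij}z^{-2}+O(z^{-3})$. Jensen's formula therefore gives $\mathfrak m(i,j)\ge\log|F_{ij}|$.

Next, $M^\delta=M^0(I-\operatorname{diag}(\delta)M^0)^{-1}$, so
$$\partial_{\delta_k}M^\delta_{ij}=M^\delta_{ik}M^\delta_{kj}.$$
Suppose neither factor on the right vanishes identically. Then $M_{ij}^\delta$ does not either. As a function of $\delta_k$ alone, it is a ratio of affine functions. Its logarithmic derivative is thus
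$$X=\frac1{\delta_k-a}-\frac1{\delta_k-b},$$
where $a,b\in\mathbb C$ depend only on the other variables and a term may be absent. Since $\mathbb E|\delta_k-a|^{-1/2}\le2\mu^{-1/2}$, concavity gives $\mathbb E\log|X|\le2\log\mathbb E|X|^{1/2}\le\log(16/\mu)$. Hence
$$\mathfrak m(i,j)\ge\mathfrak m(i,k)+\mathfrak m(k,j)+\log(\mu/16).$$
Iterate along the walk, and use $\mathfrak m(i,j)\le\mathbb E\log\|M^\delta_{ij}\|_{\mathcal H_2}$. ∎

*Lower bound on leakage.* The support of $f$ is symmetric and generates a subgroup of $\mathbb Z^D$. Express a basis of this subgroup as sums of support elements. This yields a fixed finite set $\Sigma$ of nonzero support elements such that each $v$ in the support is a sum of at most $C|v|$ elements of $\Sigma$.

Let $\ell=\lfloor\log(1/\varepsilon)/(4\lambda)\rfloor$. Assumption 4 provides $v$ with $\ell\le|v|\le\lambda\ell$ and $|f(v)|\ge\varepsilon^{1/4}$. Take a response with loss at most $\varepsilon$. Call an arc $(i,i+v')$ *bad* if $|F_{i+v',i}|<|f(v')|/2$. By (9) and Assumption 2, a large mesh has at most $C\sqrt\varepsilon\,N$ bad arcs with offset $v$ and at most $C\varepsilon N$ with offsets in $\Sigma$.

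Put $m=\lfloor r/|v|\rfloor+1\le2r/\ell$. For each arc of the path $j,j+v,\dots,j+mv$, use a translate of one fixed detour of at most $C\ell$ steps from $\Sigma$. Choose $j$ uniformly among the starts for which all these arcs lie in the mesh. There are at least $N/2$ such starts when $n$ is large.

The probability that some detour contains a bad arc is at most $Cm\ell\varepsilon$. This is at most $1/4$ because $r\le c/\varepsilon$. By Markov's inequality, with probability at least $3/4$ the path has at most $Cm\sqrt\varepsilon$ bad arcs. Fix a start with no bad detour arc and with this bound, and replace each bad arc by its detour.

For small $\varepsilon$, the resulting walk has at most $m+Cm\ell\sqrt\varepsilon\le2m$ steps, each with $|F|\ge\varepsilon^{1/4}/2$. Its endpoints are more than $r$ apart. Lemma 2 gives
$$\log\frac1\Lambda\le\frac{4r}{\ell}\log\frac{32}{\mu\,\varepsilon^{1/4}},$$
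which implies the right inequality in (12).

*Upper bound on leakage.* Use the response of A.4 with a single cluster. It has loss at most $\varepsilon$ and radius $\bar\kappa\le C\log(1/\varepsilon)$. The norm
$$\|G\|_*=\max_j\sum_{i,t}\rho^{-d(i,j)/2}\|G[t]_{ij}\|_F$$
is submultiplicative, with $\|\Phi\|_*\le C_1$ and $\|\Delta\|_*\le\mu$. For small $\mu$ we have $C_1\mu\le\sqrt\mu\le1/2$, so $\Phi^\delta=\sum_{s\ge0}\Phi(\Delta\Phi_x)^s$ converges and is stable. The terms with $s<\lfloor r/\bar\kappa\rfloor$ vanish beyond distance $r$. Therefore
$$\Lambda\le2C_1\,\rho^{r/2}\,\mu^{\lfloor r/\bar\kappa\rfloor/2}.$$
For $r\ge\bar\kappa$, this gives the left inequality in (12). The same series for $\Phi^\star$ gives leakage at most $C\rho^{r/2}$. Finally, Theorem 3 gives $\Lambda=0$ for $r\ge C/\varepsilon$. ∎

### A.6 Proof of Corollary 1

*Assumptions 1 and 3.* Put $\mathsf A=I-hL_{\mathcal G}$. Bounded local state feedback and output injection give, respectively,
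$$\begin{bmatrix}I&hI\\-h^{-1}I&-I\end{bmatrix},\qquad\begin{bmatrix}-\mathsf A&hI\\-h^{-1}\mathsf A^2&\mathsf A\end{bmatrix}.$$
Both matrices square to zero. The first is the closed loop used in [1], and it is block diagonal over nodes.

*Modal solution.* Diagonalizing $\mathsf A$ gives $F^\star=\varphi(\mathsf A)$. Here $\varphi(a)$ is the $(2,2)$ entry of the optimal closed loop for the two-state plant with $\mathsf A$ replaced by $a\in\mathbb R$. That plant is controllable and observable for every $a$. Its stabilizing Riccati solution is real analytic in $a$ by the implicit function theorem, and it is semialgebraic. Thus $\varphi$ is analytic on $\mathbb R$ and satisfies $\Pi(a,\varphi(a))=0$ for a nonzero polynomial $\Pi$.

The closed-loop characteristic polynomial is $\chi(z)=z^2-(1+\varphi)z+\psi$, and stability gives $|1+\varphi|<2$ and $|\psi|<1$. The return difference identity reads
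$$g\,\chi(z)\chi(z^{-1})=(z-1)(z^{-1}-1)(z-a)(z^{-1}-a)+h^4\eta^4$$
for some $g>0$. Comparing coefficients of $z$ gives $g(1+\psi)(1+\varphi)=(1+a)^2$. Hence $\varphi(a)=-1$ exactly when $a=-1$. So $\varphi$ is bounded and nonconstant, and it is not a polynomial.

*Assumptions 2 and 4.* Let $f(v)$ be the Fourier coefficients of
$$\varphi\big(1-hk_0(4-2\cos\theta_1-2\cos\theta_2)\big).$$
They are real and even, and they decay exponentially by analyticity. Away from the boundary, a fixed polynomial in $\mathsf A$ has the same entries as on the infinite lattice. Uniform polynomial approximation of $\varphi$ therefore gives the convergence in Assumption 2.

We claim that, for some $s$,
$$\sum_{|v|\ge\ell}|f(v)|\ge e^{-s\ell}\qquad\text{for all }\ell\ge1 .\tag{20}$$
The argument is of Liouville type. Suppose that (20) fails for each $s=1,2,\dots$ at some $\ell_s$. Setting $\theta_2=0$ and truncating the Fourier series gives polynomials $P_s$ of degree less than $\ell_s$ with $|\varphi-P_s|\le e^{-s\ell_s}$ on $[1-4hk_0,1]$.

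The polynomial $\Pi(a,P_s(a))$ then has degree at most $C\ell_s$ and modulus at most $Ce^{-s\ell_s}$ on that interval. By Bernstein's growth inequality, it tends to zero uniformly on compact subsets of $\mathbb C$. On each sufficiently large circle $|a|=\varrho$, the leading coefficient of $\Pi$ in its second variable is bounded away from zero. It follows that $|P_s|\le C\varrho^{C}$ there for all large $s$, with $C$ depending only on $\Pi$.

By the maximum principle and Montel's theorem, a subsequence of $P_s$ converges to an entire function of polynomial growth, which is a polynomial. It equals $\varphi$ on an interval and hence on $\mathbb R$. This contradiction proves (20).

By exponential decay, the terms with $|v|>C\ell$ contribute at most half of the right side of (20). There are $O(\ell^2)$ remaining terms, and the largest one verifies Assumption 4. It also supplies the nonzero coefficient required in Assumption 2.

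*The table.* The last three rows follow from Theorems 2 and 3. The upper bound in the first row is [1, Corollary 1]. For its lower bound, apply Theorem 1 with $\mathcal K=\emptyset$. Then $F_{j+v,j}=0$ for $|v|>r$. By (9) and Assumption 4, the limiting loss is at least $c_0e^{-2\lambda(r+1)}$. ∎
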